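# Limits on the convergence rate of proximal decomposition methods for separable convex minimization

Claude

*Autonomous unpublished manuscript*

We study how fast a two-block decomposition method can converge on a problem of fixed dimension $n$. The method may add any closed convex function to either objective term, so its proximal distances and parameters can be chosen adaptively. It may also use all local information at the solutions of its subproblems. Both objective terms are strongly convex with Lipschitz gradient.

We prove that, for every $n\ge1$, no deterministic or randomized method with a bounded number of subproblems per round converges superlinearly on all such problems. For deterministic methods with $P$ subproblems per block and round, and $n\ge270P$, the best linear factor lies between $\rho e^{-800P/n}$ and $\rho$, where $\rho$ is the factor of optimally tuned Peaceman–Rachford splitting. For deterministic methods with $P=1$ and joint condition number $\kappa\ge2$, the optimal asymptotic number of rounds per digit of accuracy has order $\min\{n,\sqrt\kappa\}$ in every dimension.

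**Keywords:** decomposition methods; proximal distances; superlinear convergence; lower bounds; Peaceman–Rachford splitting.

**AMS Subject Classification:** 90C25, 90C60, 49M27.

## 1. Introduction

This paper concerns convex programs of the form

$$(CP)\qquad \min\{f(x)+g(z):\ Ax+Bz=b,\ x\in\bar C,\ z\in\bar K\},$$

where $f,g$ are closed proper convex functions and $C,K$ are open convex sets. Let $S$ be the maximal monotone operator associated with the Lagrangian of (CP).

Rockafellar [11] showed that if $S^{-1}$ is Lipschitz continuous at the origin, then the proximal method of multipliers converges linearly, and superlinearly when its parameters tend to infinity. Its subproblems couple $f$ and $g$. Decomposition methods remove this coupling. Examples are the alternating direction method of multipliers, the method of Chen and Teboulle [5], and its extension to general proximal distances, the (PMAPD) algorithm of Sarmiento, Papa Quiroz and Oliveira [12].

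In [13], the latter authors obtained linear convergence of (PMAPD) under Rockafellar's condition, for a class of proximal distances. They proposed looking for a superlinearly convergent variant. Their framework raises a more general question: how much speed can be gained from the freedom to choose the proximal distances?

Superlinear splitting methods are known under additional regularity at the solution [15, 16, 18]. Without it, the best known linear factors for smooth strongly convex terms are those of Peaceman–Rachford splitting, due to Giselsson and Boyd [7] and to Briceño-Arias and Roldán [3]. These factors are tight for that particular algorithm. Lower bounds for classes of algorithms were given by Arjevani and Shamir [1], under a span condition, and by Woodworth and Srebro [17], for Euclidean proximal oracles. In both, the dimension must be large relative to the number of iterations, so neither excludes superlinear convergence on each fixed problem.

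Our lower bounds already hold for $A=I$, $B=-I$, $b=0$ and $C=K=\mathbb R^n$. Let $\mathcal F_{\mu,L}$ denote the $\mu$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient. Fix $0<\mu_i<L_i<\infty$ for $i=1,2$, and let $\mathcal P_n$ be the class of problems with

$$f\in\mathcal F_{\mu_1,L_1},\qquad g\in\mathcal F_{\mu_2,L_2},\qquad \|x^*\|\le1,\quad\text{where }x^*=\arg\min(f+g).$$

Define

$$\kappa=\frac{(L_1+\mu_2)(L_2+\mu_1)}{(\mu_1+\mu_2)(L_1+L_2)},\qquad \rho=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{1/2}.\tag{1}$$

In round $k$ of a decomposition method, each block solves up to $P_k$ subproblems $\min(f+h)$ or $\min(g+h)$, with arbitrary closed proper convex $h$. The blocks then exchange their results and form an estimate $x^k$. Our main results are the following.

- **Superlinear convergence (Theorem 4.1).** For every $n\ge1$, a deterministic method that is R-superlinear on all of $\mathcal P_n$ exists if and only if $(P_1\cdots P_k)^{1/k}\to\infty$. If $P_k$ is bounded, no randomized method is superlinear on all of $\mathcal P_n$ either. Thus the variant proposed in [13] does not exist among decomposition methods with boundedly many subproblems per round.

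- **The best linear factor (Theorem 4.4 and Corollary 4.5).** If $P_k=P$ and $n\ge270P$, then for every deterministic method there is a single problem in $\mathcal P_n$ on which
$$\|x^k-x^*\|\ge\frac\rho2\left(\rho\,e^{-800P/n}\right)^k\qquad\text{for all }k\ge0.$$
The factor $\rho$ is attained with two fixed Euclidean proximal terms. For $P=1$, we determine the logarithm of the best deterministic factor up to absolute constants, for all $n$, $\mu_i$ and $L_i$.

Section 2 contains the tools from convex analysis. Section 3 defines the methods and records the upper bounds. Section 4 proves the lower bounds, and Section 5 relates them to earlier work.

## 2. Some results in convex analysis

We write $G^*$ for the Fenchel conjugate of $G$. If $G$ is finite and $1/\Delta$-strongly convex, then $G^*$ is finite and convex with $\Delta$-Lipschitz gradient, and $p=\nabla G^*(x)$ if and only if $x\in\partial G(p)$. For a quadratic form $Q$, we write $Q(\cdot,\cdot)$ for its symmetric bilinear form.

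**LEMMA 2.1.** *There are $r,s>0$ and $\rho_1,\rho_2\in(0,1)$ such that $\rho_1\rho_2=\rho^2$ and*

$$\rho_1=\frac{s-\mu_1}{r+\mu_1}=\frac{L_1-s}{r+L_1},\qquad \rho_2=\frac{r-\mu_2}{s+\mu_2}=\frac{L_2-r}{s+L_2}.\tag{2}$$

*Each of the four numerators is at least $(r+s)\rho^2/2$.*

*Proof.* The equalities between the fractions are equivalent to

$$2rs+(s-r)(\mu_1+L_1)=2\mu_1L_1,\qquad 2rs-(s-r)(\mu_2+L_2)=2\mu_2L_2 .$$

This linear system in $rs$ and $s-r$ has a solution with $rs>0$, which determines $r,s>0$. In each pair of equal fractions the numerators have positive sum, so $\rho_i>0$. The second fraction shows that $\rho_i<1$. From (2),

$$r+\mu_1=\frac{r+s}{1+\rho_1},\quad r+L_1=\frac{r+s}{1-\rho_1},\quad s+\mu_2=\frac{r+s}{1+\rho_2},\quad s+L_2=\frac{r+s}{1-\rho_2}.$$

These identities and $\rho_i\ge\rho_1\rho_2$ bound each numerator below by $(r+s)\rho_1\rho_2/2$. Substituting them in (1) gives $\sqrt\kappa=(1+\rho_1\rho_2)/(1-\rho_1\rho_2)$, that is, $\rho_1\rho_2=\rho^2$. □

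### 2.1. A representation of the objective terms

Let $\mathbb R^n=E_1\oplus E_2$ be an orthogonal decomposition with projections $\Pi_1,\Pi_2$. For a number $\alpha>0$, put

$$Q_i(\xi)=\rho^2\|\Pi_i\xi\|^2-\|\Pi_{3-i}\xi\|^2,\qquad D=\alpha(\sqrt{\rho_2}\,\Pi_1+\sqrt{\rho_1}\,\Pi_2),$$

$$\Lambda_1=s\Pi_1-r\Pi_2=-\Lambda_2,\qquad M_i=\Lambda_i-\mu_iI,\qquad \Delta_i=L_i-\mu_i .$$

The matrices $M_i$ are invertible, and $\|D\xi\|\ge\rho\|D\|\|\xi\|$.

By (2), the matrix $M_1-M_1^2/\Delta_1$ is a positive multiple of $\rho_1^2\Pi_1-\Pi_2$. Similarly, $M_2-M_2^2/\Delta_2$ is a positive multiple of $\rho_2^2\Pi_2-\Pi_1$. Hence there are $\gamma_i>0$ with

$$\tfrac12\langle D\xi,M_iD\xi\rangle-\tfrac1{2\Delta_i}\|M_iD\xi\|^2=\gamma_iQ_i(\xi).\tag{3}$$

**Definition 1.** A function $\sigma:\mathbb R^n\to\mathbb R$ is *$i$-admissible* if $Q_i-\sigma$ is convex. For such $\sigma$, define $G_\sigma$ and $F_i[\sigma]$ by

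$$G_\sigma(M_iD\xi)=\tfrac12\langle D\xi,M_iD\xi\rangle-\gamma_i\sigma(\xi),\qquad F_i[\sigma]=\tfrac{\mu_i}2\|\cdot\|^2+G_\sigma^* .$$

The *label* of a point $x$ under $\sigma$ is $(M_iD)^{-1}\nabla G_\sigma^*(x)$.

By (3), $G_\sigma$ is $1/\Delta_i$-strongly convex. Thus $F_i[\sigma]\in\mathcal F_{\mu_i,L_i}$, and the label depends continuously on $x$.

**LEMMA 2.2.** *Let $\sigma,\sigma'$ be $i$-admissible.*

*(i) If $\sigma'=\sigma$ near the label of $x$ under $\sigma$, then $F_i[\sigma']=F_i[\sigma]$ near $x$.*

*(ii) If $\sigma\le Q_i(\cdot-a)$ and $\sigma(a)=0$, then $\nabla F_i[\sigma](Da)=\Lambda_iDa$.*

*Proof.* (i) Let $x'$ be close to $x$ and put $p=\nabla G_\sigma^*(x')$. The convex functions $G_\sigma$ and $G_{\sigma'}$ agree near $p$, so $x'$ is a subgradient of both at $p$. Both conjugates therefore equal $\langle x',p\rangle-G_\sigma(p)$ at $x'$.

(ii) The function $\sigma_0=Q_i(\cdot-a)$ is admissible, and $G_{\sigma_0}$ has gradient $Da$ at $p=M_iDa$. Since $G_\sigma\ge G_{\sigma_0}$ with equality at $p$, we have $Da\in\partial G_\sigma(p)$. Hence $\nabla F_i[\sigma](Da)=\mu_iDa+p=\Lambda_iDa$. □

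## 3. The algorithms

We call $f$ block 1 and $g$ block 2. A *subproblem* for a block $F$ is specified by a closed proper convex function $h$. Its *reply* is the unique minimizer $x$ of $F+h$, together with the germ of $F$ at $x$. The reply thus contains the value, the gradient and every higher derivative that exists at $x$.

Local minimizers of convex functions are global, which gives the following fact:

$$\text{if two strongly convex functions agree near the reply point of one of them, they give the same reply.}\tag{4}$$

**Definition 2.** A *decomposition method* with budgets $P_k\ge1$ knows $n,\mu_i,L_i$, chooses $x^0$, and performs rounds $k=1,2,\dots$ as follows.

**Step 1.** Each block solves $P_k$ subproblems. Each $h$ may depend in any way on all replies of earlier rounds, and on the earlier replies of the same block in the present round.

**Step 2.** The method outputs $x^k$, an arbitrary function of all replies so far.

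A *randomized* method also uses a random seed, with the usual measurability requirement. Convergence is *R-superlinear* if $\|x^k-x^*\|^{1/k}\to0$. Q-superlinear convergence implies R-superlinear convergence.

*Remark 1.* Exact (PMAPD) has $P_k=1$. Its first block uses $h=\langle p^{k+1},\cdot\rangle+\lambda_k^{-1}d(\cdot,x^k)$, where $p^{k+1}$ is the predicted multiplier and $d$ is the proximal distance. Definition 2 allows $d$, $\lambda_k$ and the multiplier to be chosen afresh in each round.

The definition also covers variable metrics, cutting-plane models of the other block, extrapolation and Newton corrections. Taking $h$ to be the indicator of a point evaluates a block at that point. A sweep in which the second block waits for the first takes two rounds. Methods that use fewer subproblems can be padded.

*Remark 2.* Every problem in $\mathcal P_n$ satisfies Rockafellar's condition, which is assumption $(\mathcal T_1)$ of [13]. Here

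$$S(x,z,y)=(\nabla f(x)+y,\ \nabla g(z)-y,\ z-x).$$

If this equals $v=(v_1,v_2,v_3)$, then $\|\nabla(f+g)(x)\|\le\|v_1\|+\|v_2\|+L_2\|v_3\|$. Strong convexity gives $\|x-x^*\|=O(\|v\|)$. The same estimate follows for the errors in $z=x+v_3$ and $y=v_1-\nabla f(x)$.

The next upper bounds are known or elementary. The factor in (i) is that of [3].

**THEOREM 3.1.** *There are deterministic methods such that, on every problem in $\mathcal P_n$:*

*(i) with $P_k=1$, $\|x^k-x^*\|=O(\rho^k)$;*

*(ii) with $P_k=1$, $\|x^k-x^*\|=O(e^{-k/(5n)})$;*

*(iii) with any budgets, $\|x^k-x^*\|\le(3\kappa_0)^k(P_1\cdots P_k)^{-1/n}$, where $\kappa_0=(L_1+L_2)/(\mu_1+\mu_2)$.*

*Proof.* (i) Given $w$, solve $\nabla f(x)+rx=w$ and put $w'=\nabla f(x)-sx$. In the next round, solve $\nabla g(z)+sz=-w'$ and put $w^+=rz-\nabla g(z)$.

By (2), the polynomial $\rho_1^2(\lambda+r)^2-(\lambda-s)^2$ has roots $\mu_1$ and $L_1$. Hence, for all vectors $u,v$,

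$$\rho_1^2\|v+ru\|^2-\|v-su\|^2=(1-\rho_1^2)\langle v-\mu_1u,L_1u-v\rangle .$$

The right side is nonnegative when $u$ is a difference of points and $v$ is the corresponding difference of gradients of $f$ [10, Theorem 2.1.12]. So $w\mapsto w'$ is $\rho_1$-Lipschitz. In the same way, $w'\mapsto w^+$ is $\rho_2$-Lipschitz. The composition fixes $\nabla f(x^*)+rx^*$, and $x$ is a Lipschitz function of $w$. It suffices to output the latest $x$.

(ii) Apply the center of gravity method to $f+g$ on the unit ball. After $k$ evaluations, its best objective error is $O((1-1/e)^{k/n})$ [4, Theorem 2.1]. Now use strong convexity and $-\frac12\ln(1-1/e)>\frac15$.

(iii) Suppose that $x^*$ lies in a known ball of radius $R$. Cover this ball by at most $P_k$ balls of radius $3RP_k^{-1/n}$, and evaluate both gradients at their centers. The center with the least $\|\nabla(f+g)\|$ is within $3\kappa_0RP_k^{-1/n}$ of $x^*$. Take it as $x^k$ and repeat. □

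## 4. Convergence rate of decomposition methods

### 4.1. Superlinear convergence

**THEOREM 4.1.** *There is an absolute constant $c>0$ such that the following holds for every $n\ge1$.*

*(i) For each deterministic method there is a problem in $\mathcal P_n$ on which*

$$\|x^k-x^*\|\ge(c\rho^2)^{k+1}(P_1\cdots P_k)^{-1/n}\qquad\text{for all }k\ge0.$$

*Consequently, a deterministic method that is R-superlinear on all of $\mathcal P_n$ exists if and only if $(P_1\cdots P_k)^{1/k}\to\infty$.*

*(ii) For each randomized method with $P_k=P$, there is a problem in $\mathcal P_n$ on which, almost surely,*

$$\liminf_{k\to\infty}\|x^k-x^*\|^{1/k}\ge(c\rho^2P^{-1/n})^2 .$$

*In both parts, $f$ and $g$ can be taken infinitely differentiable outside $\{x^*\}$.*

*Proof.* **The problems.** Fix a smooth function $\chi$ on $\mathbb R$ that equals 1 on $(-\infty,\frac12]$ and 0 on $[1,\infty)$. For $\|u\|\le1$, put $\varphi_u(x)=\chi(\|x\|)\langle u,x\rangle$. The Hessian of $\varphi_u$ vanishes outside the shell $\frac12<\|x\|<1$, and its norm is at most an absolute constant $\Gamma\ge1$. Set

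$$\eta=\frac{\rho^2}{8\Gamma},\qquad \zeta=\frac1{40},\qquad \delta_t=\zeta P_{t+1}^{-1/n},\qquad R_0=1,\qquad R_{t+1}=\eta\delta_tR_t .$$

Given vectors $u_t,v_t$ in the unit ball, let $c_0=0$ and $c_{t+1}=c_t+\eta R_t(u_t+v_t)$. Let $\mathbb B_t$ be the closed ball with center $c_t$ and radius $R_t$. Every point of $\mathbb B_{t+1}$ is within $3\eta R_t<R_t/2$ of $c_t$. Define

$$f_t(x)=\frac s2\|x\|^2-(r+s)\eta\sum_{j<t}R_j^2\,\varphi_{u_j}\!\Big(\frac{x-c_j}{R_j}\Big),$$

$$g_t(x)=\frac r2\|x\|^2-(r+s)\eta\sum_{j<t}R_j^2\,\varphi_{v_j}\!\Big(\frac{x-c_j}{R_j}\Big).$$

The shells of different terms are disjoint. Hence the Hessians of $f_t$ and $g_t$ differ from $sI$ and $rI$ by at most $(r+s)\rho^2/8$. By Lemma 2.1, $f_t\in\mathcal F_{\mu_1,L_1}$ and $g_t\in\mathcal F_{\mu_2,L_2}$.

These functions and their gradients converge uniformly, to limits $f,g$ in the same classes. Outside $\mathbb B_t$ we have $f=f_t$ and $g=g_t$. On $\mathbb B_t$ we have $\nabla(f_t+g_t)(x)=(r+s)(x-c_t)$. Therefore $x^*=\lim c_t$, this point lies in every $\mathbb B_t$, and the problem belongs to $\mathcal P_n$.

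**One trial.** Let $U_t$ be a maximal subset of the unit ball whose points are more than $2\delta_t$ apart. A volume comparison gives $|U_t|\ge(2\delta_t)^{-n}$. It also shows that a ball of radius $2\zeta$ contains at most $(3\zeta/\delta_t)^n$ points of $U_t$. Thus a uniformly chosen point of $U_t$ lies

- in a given ball of radius $\delta_t$ with probability at most $(2\delta_t)^n\le2\zeta/P_{t+1}$;
- in a given ball of radius $2\zeta$ with probability at most $(6\zeta)^n\le6\zeta$.

Suppose that $u_j,v_j$ are fixed for $j<t$, that $k$ rounds have been completed, and that $P_{k+1}=P_{t+1}$. Draw $u_t,v_t$ independently and uniformly from $U_t$, and perform round $k+1$ on $(f_{t+1},g_{t+1})$. Call this trial *successful* if all reply points lie outside $\mathbb B_{t+1}$ and $\|x^k-c_{t+1}\|>2\zeta\eta R_t$.

The replies of block 1 do not depend on $v_t$, and those of block 2 do not depend on $u_t$. So the trial fails with probability at most $4\zeta+6\zeta=\frac14$.

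After a success, (4) shows that the replies are those of $(f,g)$, whatever the later vectors may be. Moreover,

$$\|x^k-x^*\|\ge2\zeta\eta R_t-R_{t+1}\ge\zeta\eta R_t .\tag{5}$$

**Conclusion.** For (i), select a successful pair at each level $t=k$. Then (5) gives the bound with $c=1/(320\Gamma)$. The equivalence follows from this bound and Theorem 3.1(iii).

For (ii), fix the seed and draw all pairs at random. After a failure, discard the replies and try the same round at the next level. Each trial succeeds with conditional probability at least $\frac34$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely the $(k+1)$-st success occurs at a level $t\le2k$ for all large $k$. Then (5) gives the asserted limit. By Fubini's theorem, some fixed problem has this property for almost every seed. □

### 4.2. The best linear factor

To obtain the sharp factor, we move the solution by one small step per round, alternately in $E_1$ and $E_2$. Each step must leave all earlier replies unchanged. In fixed dimension it cannot be orthogonal to all of them. We keep it orthogonal to the recent ones and control its cumulative effect on the others.

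Throughout this subsection, $P_k=P$ and $n\ge270P$. Put

$$W=\Big\lfloor\frac n{54P}\Big\rfloor\ge5,\qquad q=\rho e^{-12/W},\qquad \varepsilon=\frac{\rho^2-q^2}{1-q^4}\in(0,1),\qquad \beta=\frac\varepsilon{32}.$$

These parameters satisfy

$$q\ge\rho e^{-800P/n},\qquad q^{W/2}\le\beta/4 .\tag{6}$$

The first inequality follows from $n/(54P)<6W/5$. For the second, let $\lambda=\ln(1/\rho)$. Since $(1-e^{-x})/x$ is decreasing,

$$\varepsilon\ge\frac{\rho^2}{2(1+\lambda W/12)}\ge\tfrac12\rho^{2+W/12}\ge\tfrac12\rho^{W/2}.$$

Hence $q^{W/2}=e^{-6}\rho^{W/2}\le\varepsilon/128$.

In Subsection 2.1, take $\dim E_i\ge27PW$ and choose $\alpha$ so that $\|D\|=\sqrt{1-q^2}$. Let $i(t)=1$ for even $t$ and $i(t)=2$ for odd $t$. For unit vectors $u_t\in E_{i(t)}$, to be chosen later, write

$$a_t=\sum_{l<t}q^lu_l,\qquad a=\lim_{t\to\infty}a_t .$$

Define

$$\psi_t(\xi)=\min_{\omega}\Big\{q^t\Big(\Big\|\xi-\sum_{m=0}^t\omega_ma_m\Big\|^2+q^{2t}\Big)^{1/2}+\sum_{m=0}^t\omega_mq^{(3m+t)/2}\Big\},$$

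where the minimum is over $\omega_m\ge0$ with $\sum_m\omega_m=1$. This function depends only on $u_0,\dots,u_{t-1}$.

**LEMMA 4.2.** *For any choice of the vectors $u_t$, the following statements hold.*

*(i) $\psi_t$ is positive, convex and continuously differentiable, and*

$$\|\nabla\psi_t\|\le q^t,\qquad \psi_t(a_t)\le2q^{2t},\qquad \psi_j\le q^{(j-t)/2}\psi_t\quad(j\ge t).$$

*(ii) For each $l$ there is a subspace $V_l\subset E_{i(l)}$, of codimension at most $2W$ in $E_{i(l)}$ and determined by $u_0,\dots,u_{l-1}$, such that every unit vector $u\in V_l$ satisfies*

$$\langle a_l,u\rangle=0,\qquad q^l|\langle\xi,u\rangle|\le q^{(l-t)/2}\psi_t(\xi)\quad(\xi\in\mathbb R^n,\ t\le l).$$

*Proof.* (i) The expression being minimized is positive and jointly convex in $(\xi,\omega)$, so $\psi_t$ is positive and convex. At each point, a minimizing $\omega$ gives a smooth majorant that touches $\psi_t$ there and has gradient of norm at most $q^t$. Hence $\psi_t$ is differentiable with the same gradient bound, and convexity makes its gradient continuous. Taking $\omega_t=1$ gives the second inequality. Extending $\omega$ by zeros gives the third.

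(ii) For $m\le l$, put $w_m=\sum_{j=m}^{l-1}q^{(l-j)/2}$. Let $m'$ be the largest index at most $l$ with $\lfloor w_{m'}\rfloor=\lfloor w_m\rfloor$. Let $Z_l$ be the span of all the points $a_{m'}$. Then $a_l\in Z_l$, and

$$\dim Z_l\le1+w_0\le(1-\sqrt q)^{-1}\le2W .$$

The last inequality follows from $1-W(1-\sqrt q)\le q^{W/2}\le\frac12$. Furthermore,

$$\operatorname{dist}(a_m,Z_l)\le\sum_{j=m}^{m'-1}q^j\le q^{(3m-l)/2}(w_m-w_{m'})\le q^{(3m-l)/2}.$$

The triangle inequality now gives $q^l\operatorname{dist}(\xi,Z_l)\le\psi_l(\xi)$. Take $V_l=E_{i(l)}\cap Z_l^\perp$ and apply (i). □

A *test of stage $t$* is a linear functional $T$, specified before $u_t$ is chosen, such that

$$|T(q^lu)|\le q^{(l-t)/2}\qquad\text{for all }l\ge t\text{ and all unit vectors }u\in V_l,\tag{7}$$

regardless of the later choices.

**LEMMA 4.3.** *Suppose that at most $7P$ tests are specified at each stage, possibly depending on the preceding vectors. Then unit vectors $u_l\in V_l$ can be chosen successively so that every test $T$ of stage $t$ satisfies*

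$$T(a_j-a_t)=0\quad(t\le j\le t+W),\qquad |T(a_j-a_t)|\le\beta\quad(j\ge t).$$

*Proof.* Divide the stages into consecutive epochs of length $W$. Consider a stage $l$ in the epoch that begins at $t_0$. Call a test *recent* if it belongs to this epoch or the preceding one.

Every other test belongs to the epoch $\nu+1$ places earlier, for some $\nu\ge1$. Call such a test *old*, and put

$$\hat T=2^\nu T/\beta,\qquad Y_T=\hat T(a_l-a_{t_0}).$$

Its stage $t$ satisfies $l-t\ge\nu W$. By (6) and (7), the functional $u\mapsto\hat T(q^lu)$ therefore has norm at most $2^\nu(\beta/4)^\nu/\beta\le2^{-\nu}$ on $V_l$. The squares of these norms, over all old tests, sum to at most $7PW$.

During the epoch we maintain

$$\sum_{T\text{ old}}Y_T^2\le l-t_0,\qquad |Y_T|\le1\quad\text{for all old }T.\tag{8}$$

This holds at $l=t_0$. If it holds at stage $l$, then at most $4W$ old tests have $|Y_T|>\frac12$. Let $V\subset V_l$ be the subspace on which these tests and all recent tests vanish. Then

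$$\dim V\ge27PW-2W-4W-14PW\ge7PW .$$

Averaging over an orthonormal basis of $V$ gives a unit vector $u_l\in V$ with $\sum\hat T(q^lu_l)^2\le1$. Choose its sign so that $\sum Y_T\hat T(q^lu_l)\le0$.

With this choice, the sum in (8) grows by at most 1. Each $Y_T$ with $|Y_T|>\frac12$ is unchanged, and each other $Y_T$ changes by at most $\frac12$. Hence (8) is preserved.

Finally, a test of stage $t$ vanishes on all $u_l$ with $l\ge t$ up to the end of the following epoch. This proves the first assertion. In the later epochs its partial sums are bounded by $\beta2^{-\nu}$, for $\nu=1,2,\dots$, which proves the second. □

We can now prove the lower bound.

**THEOREM 4.4.** *Let $P_k=P$ and $n\ge270P$. For every deterministic decomposition method there is a problem in $\mathcal P_n$ on which*

$$\|x^k-x^*\|\ge\frac\rho2\left(\rho\,e^{-800P/n}\right)^k\qquad\text{for all }k\ge0.$$

*Proof.* **Step 1: the replies.** We proceed through stages $t=0,1,\dots$. At the start of stage $t$, the vectors $u_m$ and certain $i(m)$-admissible functions $\tilde\pi_m$ have been fixed for $m<t$. Put

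$$\pi_t=Q_{i(t)}(\cdot-a_t)-\tfrac\varepsilon8\psi_t,\qquad \sigma^t=\min\big(\{\pi_t\}\cup\{\tilde\pi_m:\ m<t,\ i(m)=i(t)\}\big).$$

Both functions are $i(t)$-admissible.

Use $F_{i(t)}[\sigma^t]$ to answer the subproblems of block $i(t)$ in round $t$ (if $t\ge1$), and then in round $t+1$. This is possible because the other block received its replies for round $t$ at stage $t-1$. In particular, $x^t$ is now determined. Let $\Xi_t$ be the set of labels, under $\sigma^t$, of the at most $2P$ reply points of this stage.

We keep $\psi_t$ only near these labels. Write

$$\tau_\xi=\psi_t(\xi)+\langle\nabla\psi_t(\xi),\cdot-\xi\rangle$$

for its tangent function at $\xi$. By continuity of $\nabla\psi_t$, there is an open neighborhood $O_t$ of $\Xi_t$ such that $\tilde\psi_t:=\sup_{\xi\in O_t}\tau_\xi$ satisfies

$$\tilde\psi_t\le\max_{\xi\in\Xi_t}\tau_\xi+q^{2t}\quad\text{on the ball of radius }(1-q)^{-1}\text{ about }0.\tag{9}$$

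This ball will contain $a$. Set

$$\tilde\pi_t=Q_{i(t)}(\cdot-a_t)-\tfrac\varepsilon8\tilde\psi_t .$$

This function is $i(t)$-admissible, and $\tilde\pi_t\ge\pi_t$ with equality on $O_t$.

Let $e_t$ be a unit vector with $D^{-1}x^t\in a_t+\mathbb Re_t$. The tests of stage $t$ are

$$\frac{Q_{i(t)}(\xi,\cdot)}{\psi_t(\xi)}\ \ (\xi\in\Xi_t\cup\{a_t\}),\qquad \frac{\langle\nabla\psi_t(\xi),\cdot\rangle}{q^{2t}}\ \ (\xi\in\Xi_t),\qquad \frac{\langle a_t,\cdot\rangle}{\psi_t(a_t)},\qquad \frac{\langle e_t,\cdot\rangle}{q^t}.\tag{10}$$

There are at most $4P+3\le7P$ of them. They satisfy (7) by Lemma 4.2, because $|Q_i(\xi,u)|\le|\langle\xi,u\rangle|$ for $u\in E_1\cup E_2$. Choose $u_t$ by Lemma 4.3. This ends the stage.

**Step 2: the problem.** Define

$$\sigma_i=\min\Big\{Q_i(\cdot-a),\ \inf_{t:\,i(t)=i}\tilde\pi_t\Big\},\qquad f=F_1[\sigma_1],\qquad g=F_2[\sigma_2].$$

The points $a_t$ are bounded and $\tilde\psi_t\le\psi_t\le\psi_0$, so $\sigma_i$ is finite. It is $i$-admissible because $Q_i-\sigma_i$ is a supremum of convex functions.

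For the next two steps, fix $t$ and write $Q=Q_{i(t)}$. Each $u_l$ is an eigenvector of $Q$ and is orthogonal to $a_l$. Hence $Q(a_{l+1})-Q(a_l)=q^{2l}Q(u_l)$, where $Q(u_l)=\rho^2$ if $l-t$ is even and $Q(u_l)=-1$ otherwise. For $j>t$ with $j-t$ even, summation gives

$$Q(\xi-a_j)-Q(\xi-a_t)=\varepsilon(q^{2t}-q^{2j})-2Q(\xi,a_j-a_t)\qquad(\xi\in\mathbb R^n).\tag{11}$$

**Step 3: the replies are correct.** Let $\xi\in\Xi_t$, and let $T=Q(\xi,\cdot)/\psi_t(\xi)$ be the corresponding test. For $j>t$ with $j-t$ even, (11) and Lemma 4.2(i) give

$$\pi_j(\xi)-\pi_t(\xi)\ge\varepsilon(q^{2t}-q^{2j})+\psi_t(\xi)\Big[\tfrac\varepsilon8\big(1-q^{(j-t)/2}\big)-2T(a_j-a_t)\Big].$$

If $j\le t+W$, the test vanishes and the bracket is nonnegative. If $j>t+W$, the bracket is at least $\varepsilon/16-2\beta=0$. Therefore

$$\pi_j(\xi)-\pi_t(\xi)\ge\varepsilon(1-q^4)q^{2t}>0,$$

uniformly in $j$.

The functions $\pi_j$ have a common Lipschitz constant on each bounded set. So there is one neighborhood of $\xi$, contained in $O_t$, on which

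$$\tilde\pi_j\ge\pi_j\ge\pi_t=\tilde\pi_t$$

for all these $j$. Letting $j\to\infty$ shows that also $Q(\cdot-a)\ge\pi_t$ there. Hence $\sigma_{i(t)}=\sigma^t$ near $\xi$.

By Lemma 2.2(i) and (4), every reply given in Step 1 is the true reply for $(f,g)$. By induction, the method produces the same points $x^t$ when it is run on this problem.

**Step 4: the solution is $Da$.** Take $\xi=a_t$ in (11) and let $j\to\infty$. The first family of tests in (10) gives

$$Q(a-a_t)\ge\varepsilon q^{2t}-2\beta\psi_t(a_t)\ge\tfrac78\varepsilon q^{2t}.$$

For $\xi\in\Xi_t$, convexity and the second family give

$$\tau_\xi(a)=\tau_\xi(a_t)+\langle\nabla\psi_t(\xi),a-a_t\rangle\le\psi_t(a_t)+\beta q^{2t}\le3q^{2t}.$$

By (9), $\tilde\psi_t(a)\le4q^{2t}$. Consequently $\tilde\pi_t(a)\ge\frac38\varepsilon q^{2t}>0$ for every $t$, and so $\sigma_1(a)=\sigma_2(a)=0$. Lemma 2.2(ii) yields

$$\nabla f(Da)+\nabla g(Da)=(\Lambda_1+\Lambda_2)Da=0 .$$

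Thus $x^*=Da$. Since $u_l\perp a_l$ for all $l$, we have $\|a\|^2=(1-q^2)^{-1}$. Hence $\|x^*\|\le1$, and the problem belongs to $\mathcal P_n$.

**Step 5: the error.** The point $D^{-1}x^t$ lies on the line $a_t+\mathbb Re_t$. Using the last two tests in (10), we obtain

$$\begin{aligned}\|D^{-1}x^t-a\|^2&\ge\|a-a_t\|^2-\langle e_t,a-a_t\rangle^2\\&=\frac{q^{2t}}{1-q^2}-2\langle a_t,a-a_t\rangle-\langle e_t,a-a_t\rangle^2\\&\ge q^{2t}\Big(\frac1{1-q^2}-4\beta-\beta^2\Big)\ge\frac{q^{2t}}{4(1-q^2)}.\end{aligned}$$

Since $\|D\xi\|\ge\rho\sqrt{1-q^2}\,\|\xi\|$, it follows that $\|x^t-x^*\|\ge\frac\rho2q^t$. The first inequality in (6) completes the proof. □

Define the best deterministic factor by

$$\theta^*(n,P)=\inf_{\text{methods}}\ \sup_{\mathcal P_n}\ \limsup_{k\to\infty}\|x^k-x^*\|^{1/k},$$

where the infimum is over deterministic decomposition methods with $P_k=P$.

**COROLLARY 4.5.** *If $n\ge270P$, then*

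$$\rho\,e^{-800P/n}\le\theta^*(n,P)\le\min\{\rho,\ e^{-1/(5n)}\}.$$

*Moreover, there is an absolute constant $c'$ such that, for all $n\ge1$,*

$$\frac12\ln\frac1\rho+\frac1{10n}\ \le\ \ln\frac1{\theta^*(n,1)}\ \le\ 2\ln\frac1\rho+\frac{c'}n .$$

*In particular, for $\kappa\ge2$, the number $1/\ln(1/\theta^*(n,1))$ lies between two absolute positive multiples of $\min\{n,\sqrt\kappa\}$.*

*Proof.* The first assertion combines Theorems 3.1 and 4.4. In the second, the left inequality follows from Theorem 3.1(i) and (ii). The right inequality follows from Theorem 4.4 when $n\ge270$. For $n<270$, it follows from the bound $\theta^*(n,1)\ge c\rho^2$ of Theorem 4.1. Finally, $\ln(1/\rho)=\operatorname{artanh}(\kappa^{-1/2})$, which has order $\kappa^{-1/2}$ for $\kappa\ge2$. □

## 5. Some discussions

(1) For deterministic methods with $P=1$ and $\kappa\ge2$, Corollary 4.5 shows when the choice of subproblems matters in the worst case. If $n/\sqrt\kappa$ is large, no choice of proximal distances improves the exponent $\ln(1/\rho)$ by more than a factor $1+O(\sqrt\kappa/n)$. If $n/\sqrt\kappa$ is small, the center of gravity method is optimal up to an absolute constant.

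(2) Lower bounds pass to larger problem classes. Letting $\mu_2\to0$ and $L_2\to\infty$ gives $\kappa\to L_1/\mu_1$. This corresponds to $f\in\mathcal F_{\mu_1,L_1}$ with an arbitrary closed proper convex $g$. For that class, Giselsson and Boyd [7] obtained the factor
$$\frac{\sqrt{L_1/\mu_1}-1}{\sqrt{L_1/\mu_1}+1}$$
per two-round sweep. For $n\ge270P$, no deterministic decomposition method improves it by more than the factor $e^{-1600P/n}$.

(3) The closest classical result in fixed dimension is due to Nemirovsky and Yudin [9, Chapter 7]. For one function in $\mathcal F_{\mu,L}$ and a local oracle, they give a lower bound of order $N/\ln N$ evaluations per digit, where $N=\min\{n,\sqrt{L/\mu}\}$. That bound does not apply to our methods, since one subproblem with $h=0$ minimizes a single function.

Conversely, Corollary 4.5 with $\mu_i=\mu/2$ and $L_i=L/2$ applies to deterministic local-oracle methods for $f+g$, and it has no logarithmic loss. Oracle complexity across all dimensions is also the subject of the recent preprint [19], and we claim no priority for this single-function consequence.

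(4) Several ingredients of the proofs come from earlier work.

- Adaptive construction of a hard function and its modification on nested sets go back to [9].
- Geometric chains appear in [9, 10], and their division between two blocks appears in [1, 17].
- Subsection 2.1 builds on smooth convex interpolation by conjugates and envelopes [2, 14], which was used for lower bounds in [6].
- Freezing nearly violated constraints in Lemma 4.3 is an idea from discrepancy theory [8].

To our knowledge, the functions $\psi_t$ and their use with Lemma 4.3 are new. They allow one chain to continue indefinitely in dimension of order $P\sqrt\kappa$ while keeping nearly the factor $\rho$.

## Conclusions and future research

Rockafellar's condition gives superlinear convergence when the two blocks are minimized together. When they are treated separately, with boundedly many subproblems per round, superlinear convergence cannot be guaranteed even for strongly convex terms with Lipschitz gradients. Some additional assumption, such as the regularity at the solution used in [15, 16, 18], is therefore necessary. For deterministic methods with fixed $P$, the best linear factor tends to the Peaceman–Rachford factor as the dimension grows.

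We have not determined the sharp factor for randomized methods, or the sharp joint dependence on $P$, $n$ and $\kappa$. These questions and the case of more than two blocks are left for future work.
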